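# MINIMAX OPTIMALITY OF REGULARIZED SOLUTIONS OF INTEGRAL EQUATIONS IN UMD SPACES

Claude

*Autonomous unpublished manuscript*

Running head: Optimality of Regularization.

AMS 2020 subject classifications. Primary 62G05, 62C20. Secondary 65J20, 46B09, 45Q05.

Key words and phrases. Method of regularization, minimax risk, conditional stability, UMD space, decoupling, deconvolution, Abel's equation.

## SUMMARY

A function $g$ in the unit ball of one Banach space is to be recovered from noisy values of $Kg$, with the error measured in another. Both spaces are assumed to have the UMD property, as do Hilbert spaces and the Lebesgue, Sobolev and Besov spaces with exponents in $(1,\infty)$. For Gaussian errors, any kernel and any evaluation points, the minimax risk is shown to equal the best bound obtainable from a deterministic stability inequality, up to factors depending only on the UMD constants. Hence regularization, with a suitable seminorm on the residuals, is minimax up to such a factor. The seminorm is obtained nonconstructively. Under a uniform bound on $Kg$, the result extends to random evaluation points and to Poisson counts, and the risk then has the same order as in the continuous white noise problem. Examples show that the UMD assumption cannot be dropped for either space.

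## 1. Introduction.

Suppose that an unknown function $g$ is accessible only through the measurements

$$y_i=(Kg)(u_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $K$ is a known linear operator. The method of regularization (MOR) of Tikhonov (1963) estimates $g$ by balancing the size of the residuals against a norm of the candidate solution.

Nychka and Cox (1989) bounded the error of this method for $g$ in a reproducing kernel Hilbert space with kernel operator $R$. They assumed that the eigenvalues of $KRK^*$ lie between two powers, that $K$ maps into a Sobolev space, and that the design approaches a limit quickly enough. Their losses are the Hilbert norms generated by the eigenvalue problem.

That work raises three general questions. What determines the attainable accuracy when the kernel, the smoothness class and the loss are unrelated? Does regularization attain it? Is anything lost by having discrete rather than continuous data? We answer them, up to constant factors, under the following assumptions.

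**I.** *$\mathcal X$ and $\mathcal E$ are separable real Banach spaces with the UMD property. That is, for some $\beta<\infty$, all martingale differences $(\Delta_j)$ in either space and all signs satisfy*

$$\Big\|\sum\pm\Delta_j\Big\|_{L_2}\le\beta\Big\|\sum\Delta_j\Big\|_{L_2}. \tag{1.2}$$

*The parameter $g$ lies in the unit ball $B$ of $\mathcal X$. The loss is $|h|=\|Lh\|_{\mathcal E}$, where $L\in\mathcal L(\mathcal X,\mathcal E)$ and $L\neq0$.*

Hilbert spaces qualify. So do the Lebesgue, Sobolev, Besov, Triebel–Lizorkin and Schatten spaces with exponents in $(1,\infty)$, with their closed subspaces and quotients. All UMD spaces are reflexive. See Hytönen et al. (2016).

Let $(Kh)(u)$ be measurable in $u$, and linear and continuous in $h\in\mathcal X$. For a probability measure $F$, write $(\cdot,\cdot)_F$ and $\|\cdot\|_F$ for the inner product and norm of $L_2(F)$. Let $G$ be the centered Gaussian process with covariance $(\cdot,\cdot)_F$.

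**II.** *The data follow one of four schemes.*

(D) *Model* (1.1) *holds with arbitrary fixed $u_i$ and independent $N(0,1)$ errors. Here $F=F_n$ is the empirical distribution of the design.*

(R) *The same model holds with $u_i$ drawn independently from a known $F$, independently of the errors. For some $b\ge1$, $\sup_u|(Kh)(u)|\le b$ for all $h\in B$.*

(P) *We observe the points $u_i$ of a Poisson process with intensity $n(1+Kg)\,dF$, where $F$ is known and $\sup_u|(Kh)(u)|\le\frac12$ for all $h\in B$.*

(W) *We observe $Y(v)=(Kg,v)_F+n^{-1/2}G(v)$ for all $v\in K(\mathcal X)$, and $K:\mathcal X\to L_2(F)$ is compact.*

Other error variances are covered by rescaling $K$. In (D) and (R) put $Y(v)=n^{-1}\sum y_iv(u_i)$. In (P) put $Y(v)=n^{-1}\sum v(u_i)-\int v\,dF$. Then $EY(v)=(Kg,v)_F$ in every scheme. We identify a function $f$ with the functional $(f,\cdot)_F$, so that $Y-Kh$ is the residual of $h$.

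A *residual seminorm* is a map

$$N(z)=N_0\big(z(v_1),\dots,z(v_k)\big),$$

where $v_1,\dots,v_k\in K(\mathcal X)$ and $N_0$ is a seminorm on $\mathbb R^k$. The MOR estimator $\hat g$ associated with $N$ and $\lambda>0$ is a minimizer over $\mathcal X$ of

$$N(Y-Kh)+\lambda\|h\|_{\mathcal X}. \tag{1.3}$$

Its error is easily bounded if one has a *stability inequality*

$$|h|\le N(Kh)+\lambda\|h\|_{\mathcal X}\qquad\text{for all }h\in\mathcal X. \tag{1.4}$$

For Gaussian noise the best such bound is twice

$$S_n(F)=\inf\big\{\lambda+n^{-1/2}EN(G):\ (N,\lambda)\text{ satisfies (1.4)}\big\}. \tag{1.5}$$

Our main result is that no estimator can do substantially better. Let

$$R_n=\inf_T\sup_{g\in B}E\|T-Lg\|_{\mathcal E}$$

be the minimax risk over all estimators, linear or not.

**Theorem 1.1.** *Assume* I *and* II. *For each $n$ there are a residual seminorm $N$ and a number $\lambda>0$ such that*

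$$c\,S_n(F)\le R_n\le\sup_{g\in B}E|\hat g-g|\le C\,S_n(F). \tag{1.6}$$

*The positive constants $c,C$ depend only on $\beta$, and in scheme* (R) *also on $b$.*

In particular, (R) and (P) have the same order of risk as (W). The next result makes this comparison for the fixed designs considered by Nychka and Cox. Define the modulus of continuity

$$\omega_F(\eta)=\sup\{|h|:\ h\in B,\ \|Kh\|_F\le\eta\}.$$

We write $\asymp$ when a ratio is bounded above and below by positive constants not depending on $n$.

**Corollary 1.2.** *Assume* I *and scheme* (D) *on $[0,1]$. Let $K\in\mathcal L(\mathcal X,W_2^p)$ for an integer $p\ge1$. Let $F$ have a density bounded away from zero, and put $d_n=\sup_u|F_n(u)-F(u)|$. Then*

$$R_n+\omega_F(d_n^p)\asymp S_n(F)+\omega_F(d_n^p).$$

*If $d_n^p=O(n^{-1/2})$, then $R_n\asymp S_n(F)$.*

Some restriction on each of the two spaces is necessary.

**Theorem 1.3.** *The ratio $S_n(F_n)/R_n$ is unbounded over finite dimensional instances of* (D) *in each of these cases:* (a) *$\mathcal X$ is an $\ell_1$ space and $\mathcal E$ is Euclidean;* (b) *$\mathcal X$ is Euclidean and $\mathcal E$ is an $\ell_\infty$ space.*

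**Remarks.** Theorem 1.1 is nonasymptotic and contains no logarithmic factor. It needs no eigenvalue condition, and $K$ need not be injective. A linear estimator $T$ of finite rank gives (1.4) with $N=\|T\cdot\|_{\mathcal E}$ and $\lambda=\|L-TK\|$. Thus (1.5) extends the usual balance of bias and variability to nonlinear estimation.

The seminorm in the theorem comes from a separation argument. It depends on $n$, $K$, $F$, the class and the loss. We do not claim that it is the least squares norm, that it can be computed efficiently, or that the estimator adapts to an unknown class. The case of $L_1$ loss remains undecided here.

The order of the minimax risk was previously known in several structured situations:

- diagonal problems with quadratic loss (Pinsker, 1980; Donoho, Liu and MacGibbon, 1990);
- a single linear functional (Donoho, 1994);
- loss equal to the data metric (Birgé, 1983; Neykov, 2023);
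- operators compatible with a Besov scale (Donoho, 1995; Weidling, Sprung and Hohage, 2020).

For random designs, Blanchard and Mücke (2018) treat Hilbert source conditions. Brown and Low (1996) and Reiß (2008) pass to white noise under smoothness assumptions.

The closest work is that of Juditsky and Nemirovski (2018, 2020), who allow an arbitrary operator. They construct computable linear and polyhedral estimators that are minimax up to logarithmic factors when the class and the dual ball of the loss are spectratopes. Among $\ell_r$ spaces, this covers classes with $r\ge2$ and losses with $r\le2$. Theorem 1.1 covers all exponents in $(1,\infty)$ on both sides, with constants free of the dimension. Measuring residuals through a family of contrasts goes back to Nemirovski (1985); see also Grasmair, Li and Munk (2018). Deriving rates from conditional stability is a standard device (Cheng and Yamamoto, 2000). The new point is the converse.

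Section 2 shows that if no good stability inequality exists, then there is a prior whose image under $K$ is small relative to the noise in every linear contrast. Nonlinear statistics may still estimate well under this prior, which is the reason for Theorem 1.3. Section 3 uses the UMD property to convert it into a prior that defeats all estimators. Section 4 treats the four schemes, Section 5 gives applications, and Section 6 contains the counterexamples.

## 2. Stability inequalities and minimax risk.

Throughout this section $K:\mathcal X\to L_2(F)$ is compact. We write $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 2.1.** *If* (1.4) *holds, then* (1.3) *has a minimizer, and every minimizer satisfies*

$$|\hat g-g|\le2N(Y-Kg)+2\lambda\|g\|_{\mathcal X}.$$

**Proof.** The criterion is convex, continuous and coercive on a reflexive space, so a minimizer exists. By (1.4) and the triangle inequality, $|\hat g-g|$ is at most the sum of the values of the criterion at $\hat g$ and at $g$. The first value does not exceed the second. Q.E.D.

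Minimizers are understood to be chosen measurably. A *prior of size $\delta$* is a symmetric probability measure $\pi$ whose support $H$ is a finite subset of $\{h\in B:|h|=\delta\}$. For a probability measure $Q$ on $H$, let $x(Q)=\sum_h Q(h)h$.

**Lemma 2.2.** *Let $\Gamma$ be a linear process on $K(\mathcal X)$ such that, for some $\sigma>0$,*

$$E\exp\{\Gamma(Kh)/(2\sigma^2)\}\le\exp\{\|Kh\|_F^2/(4\sigma^2)\},\qquad h\in B. \tag{2.1}$$

*For all $\delta,\epsilon>0$, at least one of the following holds.*

(i) *There is a residual seminorm satisfying* (1.4) *with $\lambda=\delta$ and $EN(\Gamma)\le2\delta$.*

(ii) *There is a prior $\pi$ of size $\delta$ such that $\|Kx(Q)\|_F\le2\sigma D(Q\|\pi)^{1/2}+\epsilon$ for all $Q$.*

**Proof.** Put $B_\delta=\{h\in B:|h|=\delta\}$. If this set is empty, (i) holds with $N=0$. Otherwise let $\mathcal K$ be the closure of $K(B_\delta)$. It is compact and symmetric. It lies in $K(B)$, which is closed by reflexivity.

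Let $\mathcal N$ be the convex set of finite sums

$$\Phi(z)=\sum_kc_k\{\cosh z(v_k)-1\},\qquad c_k\ge0,\quad v_k\in K(\mathcal X),$$

for which $E\Phi(\Gamma)\le1$.

Suppose some $\Phi\in\mathcal N$ exceeds 1 throughout $\mathcal K$. Let $N$ be $\delta$ times the Minkowski functional of $\{\Phi\le1\}$. Convexity gives $N\le\delta\max(1,\Phi)$, so $EN(\Gamma)\le2\delta$. If $|h|>\delta\|h\|_{\mathcal X}$, then $\delta h/|h|\in B_\delta$, and hence $N(Kh)\ge|h|$. This proves (i).

In the remaining case, $\mathcal N$ misses the open convex set of functions in $C(\mathcal K)$ that exceed 1 everywhere. The Hahn–Banach and Riesz theorems give a probability measure $\nu$ on $\mathcal K$ with $\int\Phi\,d\nu\le1$ for all $\Phi\in\mathcal N$. Since each $\Phi$ is even, we may take $\nu$ symmetric. Using sums with one term, and (2.1) for $\pm h$, we obtain

$$\int\exp\{(z,f)_F/(2\sigma^2)\}\,d\nu(z)\le\exp\{\|f\|_F^2/(4\sigma^2)\},\qquad f\in K(B).$$

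The mean $f$ of any probability measure $\nu'$ on $\mathcal K$ belongs to $K(B)$. The variational inequality for relative entropy therefore yields

$$D(\nu'\|\nu)\ge\frac{\|f\|_F^2}{2\sigma^2}-\frac{\|f\|_F^2}{4\sigma^2}=\frac{\|f\|_F^2}{4\sigma^2}. \tag{2.2}$$

Choose a measurable map $h_0:\mathcal K\to B_\delta$ with finitely many values and $\|Kh_0(z)-z\|_F\le\epsilon$. Let $z\sim\nu$, let $s$ be an independent random sign, and put $h=s\,h_0(sz)$. The law $\pi$ of $h$ is a prior of size $\delta$, and $\|Kh-z\|_F\le\epsilon$.

Given $Q$, reweight the law of $(z,h)$ by $Q(h)/\pi(h)$. The new law $\nu'$ of $z$ satisfies $D(\nu'\|\nu)\le D(Q\|\pi)$, and its mean is within $\epsilon$ of $Kx(Q)$. Now (2.2) gives (ii). Q.E.D.

In an *additive experiment with noise level $\tau$*, one observes a random design $U$ and

$$y=A_Ug+\varepsilon\in\mathbb R^{\mathbb N}.$$

Here $A_U$ is linear, $U$ and $\varepsilon$ are independent, and their laws do not depend on $g$. We require

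$$E\,D\big(\operatorname{law}(A_Ux+\varepsilon\mid U)\,\big\|\,\operatorname{law}(\varepsilon)\big)\le\|Kx\|_F^2/\tau^2,\qquad x\in\mathcal X. \tag{2.3}$$

**Theorem 2.3.** *Assume* I. *Let $\pi$ be a prior of size $\delta$ such that, for some $\sigma,t>0$,*

$$\|Kx(Q)\|_F^2\le\sigma^2\{D(Q\|\pi)+t\}\qquad\text{for all }Q. \tag{2.4}$$

*Suppose that $t=\frac12$, or that $\omega_F(\sigma\sqrt t)\le\delta/12$. Then every additive experiment with noise level $\tau$ has minimax risk at least $c\,\delta\min(1,\tau/\sigma)$, where $c>0$ depends only on $\beta$.*

## 3. Proof of the lower bound.

We need two known facts about UMD spaces (Hytönen et al., 2016, Chapter 4).

First, for $1<\alpha<\infty$, (1.2) holds with $L_\alpha$ in place of $L_2$ in each of $\mathcal X$, $\mathcal E$ and $\mathcal E^*$. The constant $\beta_\alpha$ depends only on $\alpha$ and $\beta$.

Second, $\mathcal E$ is superreflexive. By Pisier (1975), there are then $q\ge2$ and $c_0>0$ such that every $\mathcal E$-valued martingale $Z_0,\dots,Z_m$ with finitely many values satisfies

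$$E\|Z_m\|^q-c_0\sum_{k=1}^mE\|Z_k-Z_{k-1}\|^q\ge0.$$

We may take $q$ and $c_0$ to depend only on $\beta$. To see this, apply the result to the $\ell_2$ sum of a dense sequence of finite dimensional spaces satisfying (1.2).

Following Pisier, let $\varphi(e)$ be the infimum of the left side over all such martingales with $Z_0=e$. Concatenating martingales shows that, for every centered $\Delta$ with finitely many values,

$$0\le\varphi(e)\le\|e\|^q,\qquad E\varphi(e+\Delta)\ge\varphi(e)+c_0E\|\Delta\|^q. \tag{3.1}$$

In particular $\varphi$ is convex and continuous.

A *splitting* of a probability measure $Q$ on a finite set is a random probability measure $Q'$ with finitely many values and $EQ'=Q$. Every splitting satisfies

$$ED(Q'\|\pi)=D(Q\|\pi)+ED(Q'\|Q). \tag{3.2}$$

**Lemma 3.1.** *Let $\mathcal C$ be a compact set of probability measures on a finite set, let $f$ be continuous on $\mathcal C$, and let $P\in\mathcal C$. Some splitting of $P$ with values in $\mathcal C$ maximizes the expectation of $f$. Each value $Q$ that it takes with positive probability is stable, meaning that $Ef(Q')\le f(Q)$ for every splitting $Q'$ of $Q$ in $\mathcal C$.*

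**Proof.** The convex hull of the graph of $f$ is compact, so it has a highest point above $P$. This point gives the splitting. If one of its values were unstable, splitting that value again would give a higher point. Q.E.D.

We use the lemma twice. The geometric sequence of penalties in the first use is borrowed from the interpolation method of van Handel (2018). Decompositions of a measure at small entropy cost are familiar from mean field theory (Eldan, 2020). The decoupling in Step 2 is the standard one for UMD spaces (McConnell, 1989).

**Proof of Theorem 2.3.** Rescale $L$ so that $\delta=1$. Write $\langle\ell,x\rangle=\ell(Lx)$ for $\ell\in\mathcal E^*$ and $x\in\mathcal X$. For $h\in H$ choose $\ell_h$ of norm one with $\langle\ell_h,h\rangle=1$ and $\ell_{-h}=-\ell_h$. Put

$$\ell(Q)=\sum_hQ(h)\ell_h,\qquad a(Q)=\langle\ell(Q),x(Q)\rangle.$$

Then $a\le1$, $a(\pi)=0$, and $a=1$ at point masses. Constants below depend only on $\beta$.

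*Step 1. Revealing the prior in stages.* For $j\ge0$ let

$$\mu_j=2^{-j}/t,\qquad f_j(Q)=a(Q)-\mu_jD(Q\|\pi).$$

Set $Q_{-1}=\pi$. Given $Q_{j-1}$, let $Q_j$ be an optimal splitting of it for $f_j$, with $\mathcal C$ the set of all probability measures on $H$. This defines a Markov chain that is also a martingale.

Put $a_j=Ea(Q_j)$ and $I_j=ED(Q_j\|\pi)$. Comparison with the trivial splitting gives

$$0\le\mu_j(I_j-I_{j-1})\le a_j-a_{j-1}.$$

Since $\sum_{j\ge i}\mu_j=2\mu_i$, it follows that

$$\sum_{j\ge0}\mu_jI_j\le2. \tag{3.3}$$

Comparison with the splitting into point masses gives $a_J\ge1-\mu_J\log(\#H)$. Fix $J\ge1$ with $a_J\ge\frac34$.

We may also assume $a_0\le\frac14$. If $t=\frac12$, Pinsker's inequality gives

$$a(Q)\le\|Q-\pi\|_1^2\le2D(Q\|\pi)=\mu_0D(Q\|\pi),$$

so we can take $Q_0=\pi$. In the other case, $\mu_0I_0\le1$ and (2.4) give $E\|Kx(Q_0)\|_F^2\le2\sigma^2t$. By homogeneity, $|x|\le\omega_F(\eta)(\|x\|_{\mathcal X}+\|Kx\|_F/\eta)$. Taking $\eta=\sigma\sqrt t$ gives

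$$a_0\le E|x(Q_0)|\le(1+\sqrt2)/12<\tfrac14.$$

From now on $j$ ranges over $1,\dots,J$. Let $P_j$ be the conditional law of $Q_j$ given $Q_{j-1}$. On its finite support define

$$\xi_j(Q)=x(Q)-x(Q_{j-1}),\qquad\zeta_j(Q)=\ell(Q)-\ell(Q_{j-1}).$$

Orthogonality of martingale increments, together with (2.4) and (3.3), gives

$$\sum_jE\langle\zeta_j(Q_j),\xi_j(Q_j)\rangle=a_J-a_0\ge\tfrac12, \tag{3.4}$$

$$\sum_j\mu_jE\|K\xi_j(Q_j)\|_F^2\le\sigma^2\sum_j\mu_j(I_j+t)\le3\sigma^2. \tag{3.5}$$

Fix the value of $Q_{j-1}$, and let $M_j$ be any splitting of $P_j$. Write $M_j\xi_j$ for the mean of $\xi_j$ under $M_j$. The barycenter $Q'$ of $M_j$ is a splitting of $Q_{j-1}$, and $D(Q'\|Q_{j-1})\le D(M_j\|P_j)$ by data processing. Since $Q_{j-1}$ is stable for $f_{j-1}$, (3.2) gives

$$E\langle M_j\zeta_j,M_j\xi_j\rangle=Ea(Q')-a(Q_{j-1})\le2\mu_jED(M_j\|P_j). \tag{3.6}$$

*Step 2. Making the stages independent.* Given the whole chain, draw $W_1,\dots,W_J$ independently with laws $P_1,\dots,P_J$. Equivalently, $Q_j$ and $W_j$ are independent draws from $P_j$, given all earlier pairs.

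Reveal each pair first without its order, and then reveal the order. For this filtration the variables

$$\tfrac12\{\xi_j(Q_j)+\xi_j(W_j)\},\qquad\tfrac12\{\xi_j(Q_j)-\xi_j(W_j)\},\qquad j=1,\dots,J,$$

are martingale differences. Their sum is $x(Q_J)-x(Q_0)$, which has norm at most 2. Reversing every second sign turns the sum into $\sum\xi_j(W_j)$. The same argument applies to $L\xi_j$ and $\zeta_j$. Thus, for $1<\alpha<\infty$,

$$\Big\|\sum\xi_j(W_j)\Big\|_{\mathcal X},\quad\Big|\sum\xi_j(W_j)\Big|,\quad\Big\|\sum\zeta_j(W_j)\Big\|_{\mathcal E^*}\quad\text{have }L_\alpha\text{ norms}\le2\beta_\alpha. \tag{3.7}$$

*Step 3. Removing what can be learned cheaply.* Fix the chain. Let $\mathcal C$ be the set of product measures $M=\bigotimes M_j$ on the support of $P=\bigotimes P_j$. Put $\Lambda=8(2\beta_q)^q$ and

$$f(M)=\varphi\Big(L\sum_jM_j\xi_j\Big)-\Lambda\sum_j\mu_jD(M_j\|P_j).$$

Let $M$ be an optimal splitting of $P$ in $\mathcal C$. Generate $W=(W_j)$ by first drawing $M$ and then drawing $W\sim M$. This leaves the joint law of $W$ and the chain unchanged.

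Let $\mathcal F$ be generated by the chain and $M$. Since $f(P)=0$, we have $Ef(M)\ge0$. Jensen's inequality, (3.1) and (3.7) therefore give

$$\sum_j\mu_jED(M_j\|P_j)\le\tfrac18. \tag{3.8}$$

Define

$$\theta_j=\xi_j-M_j\xi_j,\quad\psi_j=\zeta_j-M_j\zeta_j,\quad\theta=\sum\theta_j(W_j),\quad\psi=\sum\psi_j(W_j).$$

Given $\mathcal F$, both sums have independent centered terms. By (3.7),

$$\|\theta\|_{\mathcal X},\quad|\theta|,\quad\|\psi\|_{\mathcal E^*}\quad\text{have }L_\alpha\text{ norms}\le4\beta_\alpha. \tag{3.9}$$

Given the chain, $M_j$ is a splitting of $P_j$, so (3.6) applies. With (3.4), (3.5) and (3.8) it gives

$$E\langle\psi,\theta\rangle\ge\tfrac12-\tfrac28=\tfrac14,\qquad\sum_j\mu_jE\|K\theta_j(W_j)\|_F^2\le3\sigma^2. \tag{3.10}$$

Now fix the value of $\mathcal F$, and let $M_j'$ be independent splittings of the $M_j$. Their product is a splitting of $M$ in $\mathcal C$. Stability of $M$, with (3.1) and (3.2), yields

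$$c_0E\Big|\sum_jM_j'\theta_j\Big|^q\le\Lambda\sum_j\mu_jED(M_j'\|M_j). \tag{3.11}$$

*Step 4. A second parameter with the same data.* Let $0<\kappa\le1$. Take $(U,\varepsilon)$ independent of everything constructed so far, and put $y=\kappa A_U\theta+\varepsilon$. Condition on $\mathcal F$ and $U$.

Starting from $\varepsilon^{(0)}=\varepsilon$, do the following for $j=1,\dots,J$ in order. Form

$$y^{(j)}=\kappa A_U\theta_j(W_j)+\varepsilon^{(j-1)}.$$

Using fresh randomness, draw $W_j^*$ from the conditional law of $W_j$ given $y^{(j)}$. Then put

$$\varepsilon^{(j)}=y^{(j)}-\kappa A_U\theta_j(W_j^*).$$

This operation involves only the pair $(W_j,\varepsilon^{(j-1)})$ and preserves its law. By induction,

$$(W_1^*,\dots,W_j^*,W_{j+1},\dots,W_J,\varepsilon^{(j)})$$

has the law of $(W,\varepsilon)$. With $\theta^*=\sum\theta_j(W_j^*)$, telescoping gives $y=\kappa A_U\theta^*+\varepsilon^{(J)}$. Hence $(\theta,y)$ and $(\theta^*,y)$ have the same law.

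If $k<j$, then $W_k^*$ is independent of $W_j$. If $k\ge j$, then $W_k^*$ is computed from $y^{(j)}$ and from variables independent of $(W_j,y^{(j)})$. Consequently

$$I(W_j;W_k^*)\le I(W_j;y^{(j)})=:i_j.$$

Mutual information is at most the average divergence of the conditional laws from any fixed law. After averaging over $\mathcal F$ and $U$, (2.3) therefore gives

$$Ei_j\le\kappa^2\tau^{-2}E\|K\theta_j(W_j)\|_F^2. \tag{3.12}$$

Still conditionally, define for $0\le s<J$

$$\Delta_s=\sum_{j\le J-s}E\big[\theta_{j+s}(W_{j+s}^*)\mid W_j\big].$$

The terms $\psi_j(W_j)$ are independent and centered, and $\psi_j(W_j)$ is independent of $W_k^*$ for $k<j$. Thus

$$E\langle\psi,\theta^*\rangle=\sum_sE\langle\psi,\Delta_s\rangle.$$

For fixed $s$, let $M_{j+s}'$ be the law of $W_{j+s}^*$ given $W_j$, and let $M_k'=M_k$ for $k\le s$. These are splittings of the $M_k$. They are independent because the $W_j$ are. Moreover,

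$$\sum_kM_k'\theta_k=\Delta_s,\qquad ED(M_{j+s}'\|M_{j+s})=I(W_j;W^*_{j+s})\le i_j.$$

Apply (3.11) and remove the conditioning. Since $\mu_{j+s}=2^{-s}\mu_j$, (3.10) and (3.12) give

$$c_0E|\Delta_s|^q\le3\Lambda\,2^{-s}(\kappa\sigma/\tau)^2.$$

Hölder's inequality, (3.9) and summation over $s$ now show that $E\langle\psi,\theta^*\rangle\le C(\kappa\sigma/\tau)^{2/q}$. Choose $\kappa=c_1\min(1,\tau/\sigma)$ with $c_1$ small. Then

$$E\langle\psi,\theta-\theta^*\rangle\ge\tfrac18. \tag{3.13}$$

*Step 5. The risk bound.* Let $\Omega$ be the event that both $\kappa\theta$ and $\kappa\theta^*$ belong to $B$. By (3.9), $P(\Omega^c)\le C\kappa^2$. Hölder's inequality with exponents $4,4,2$ bounds the contribution of $\Omega^c$ to (3.13) by $C\kappa$. Reduce $c_1$ so that this is at most $\frac1{16}$.

Put $V=|\theta-\theta^*|1_\Omega$. Cauchy–Schwarz gives $\|V\|_{L_2}\ge c$, while (3.9) gives $\|V\|_{L_4}\le C$. Since $\|V\|_{L_2}\le\|V\|_{L_1}^{1/3}\|V\|_{L_4}^{2/3}$, we obtain $EV\ge c$.

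For any estimator $T=T(U,y)$,

$$\kappa V\le\|T-\kappa L\theta\|\,1_{\{\kappa\theta\in B\}}+\|T-\kappa L\theta^*\|\,1_{\{\kappa\theta^*\in B\}}.$$

The two terms on the right have the same expectation, and it is at most the maximum risk of $T$ over $B$. That risk is therefore at least $c\kappa$. Q.E.D.

## 4. Application to discrete data.

**Proof of Theorem 1.1.** The operator $K:\mathcal X\to L_2(F)$ is compact in every scheme. In (D) it has finite rank. In (R) and (P), a sequence in $B$ has a weakly convergent subsequence, whose image converges pointwise and boundedly.

We first show that each scheme is an additive experiment with noise level $\tau=(2\pi n)^{-1/2}$, or can be simulated from one. In (D), (R) and (W), the left side of (2.3) equals $n\|Kx\|_F^2/2$. Finite samples are padded with pure noise, and in (W) one uses an orthonormal basis.

For (P), let $U=\{u_i\}$ be a Poisson process with intensity $2nF$. Observe $y_i=(Kg)(u_i)+\varepsilon_i$, where the errors are independent with density

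$$\tfrac12\exp\{-\pi(|z|-\tfrac12)_+^2\}.$$

The negative logarithm of this density is even, and its derivative is $2\pi$-Lipschitz. A shift by $a$ therefore has relative entropy at most $\pi a^2$, which gives (2.3). For $g\in B$,

$$P(y_i>0\mid u_i)=\tfrac12\{1+(Kg)(u_i)\}.$$

The points with $y_i>0$ thus have exactly the law in (P). Hence Theorem 2.3 bounds $R_n$ from below in all four schemes.

Next we find, for each scheme, a process $\Gamma$ satisfying (2.1) and

$$EN(Y-Kg)\le4EN(\Gamma) \tag{4.1}$$

for all $g\in B$ and all residual seminorms.

In (D) and (W), take $\Gamma=n^{-1/2}G$ and $\sigma=n^{-1/2}$. This process has the law of $Y-Kg$.

In (R), take $\Gamma(v)=bn^{-1}\sum\varepsilon_iv(u_i)$ and $\sigma=bn^{-1/2}$. For $f\in K(B)$, the left side of (2.1) is

$$\Big(\int e^{f^2/(8b^2)}dF\Big)^n\le\Big(1+\frac{\|f\|_F^2}{4b^2}\Big)^n\le e^{\|f\|_F^2/(4\sigma^2)}.$$

The process $Y-Kg$ is the sum of $\Gamma/b$ and the centered empirical process of the functions $(Kg)v$. Symmetrization, the contraction principle, and comparison of random signs with Gaussian multipliers bound the expected seminorm of the latter by $\sqrt{2\pi}\,EN(\Gamma)$. This gives (4.1).

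In (P), let $\Pi_0$ be Poisson with intensity $2nF$. Take $\Gamma=n^{-1}(\Pi_0-2nF)$ and $\sigma^2=2/n$. The left side of (2.1) is

$$\exp\Big\{2n\int(e^{f/4}-1-f/4)\,dF\Big\}\le e^{n\|f\|_F^2/8}=e^{\|f\|_F^2/(4\sigma^2)}.$$

One obtains $\Pi_0$ by adding an independent Poisson process to the observed one. So (4.1) follows from Jensen's inequality.

Let $R_n^W$ be the minimax risk of (W) with the same $F$ and $n$. Both $R_n$ and $R_n^W$ are positive, because $L\ne0$ and all parameters in $B$ give mutually absolutely continuous laws. Put

$$\delta=C_1\min(R_n,R_n^W).$$

Alternative (ii) of Lemma 2.2, with $\epsilon=\sigma$, implies (2.4) with $t=\frac12$ and with $3\sigma$ in place of $\sigma$. If $C_1$ is large enough in terms of $\beta$, and of $b$ in (R), Theorem 2.3 excludes this alternative. Thus (i) holds, both for the process $\Gamma$ of the scheme and for $n^{-1/2}G$.

For the first process, Lemma 2.1 and (4.1) give an MOR estimator with maximum risk at most $18\delta$. For the second, we get $S_n(F)\le3\delta$. Lemma 2.1 also gives $R_n^W\le2S_n(F)$. Therefore

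$$\frac{S_n(F)}{3C_1}\le R_n\le\sup_{g\in B}E|\hat g-g|\le18C_1R_n^W\le36C_1S_n(F).$$

Q.E.D.

The additive term in (2.4) allows two designs to be compared.

**Theorem 4.1.** *Assume* I. *Let $K$ be compact into both $L_2(F)$ and $L_2(F')$. Suppose that, for some $\eta>0$,*

$$\|Kh\|_F\le2\|Kh\|_{F'}+\eta\|h\|_{\mathcal X},\qquad h\in\mathcal X. \tag{4.2}$$

*Then, with $C$ depending only on $\beta$,*

$$S_n(F')\le C\{S_n(F)+\omega_F(\eta)\},\qquad S_n(F')\le C(1+\eta\sqrt n)\,S_n(F).$$

**Proof.** Put $\sigma=n^{-1/2}$ and $\delta=S_n(F')/4$. Apply Lemma 2.2 on $L_2(F')$ with $\Gamma=\sigma G$ and $\epsilon=\eta$. Alternative (i) would give $S_n(F')\le3\delta$, so (ii) holds. By (4.2), the resulting prior satisfies

$$\|Kx(Q)\|_F^2\le32\sigma^2D(Q\|\pi)+18\eta^2.$$

This implies (2.4) with the pair $(6\sigma,\eta^2/\sigma^2)$ in place of $(\sigma,t)$. If $\delta<12\,\omega_F(6\eta)$, then $\delta\le72\,\omega_F(\eta)$. Otherwise Theorem 2.3, applied to scheme (W) for $F$, gives $\delta\le CS_n(F)$. This proves the first bound.

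The displayed inequality also implies (2.4) with the pair $(6(\sigma+\eta),\frac12)$. Theorem 2.3 then gives the second bound. Q.E.D.

**Proof of Corollary 1.2.** Let $f=Kh$. Integration by parts and the Sobolev interpolation inequality give

$$\big|\|f\|_F^2-\|f\|_{F_n}^2\big|\le2d_n\|f\|_{L_2}\|f'\|_{L_2}\le Cd_n\|f\|_F^{2-1/p}\|h\|_{\mathcal X}^{1/p}.$$

By Young's inequality, the right side is at most $\frac12\|f\|_F^2+Cd_n^{2p}\|h\|_{\mathcal X}^2$. Hence (4.2) holds for $F$ and $F_n$ in both orders, with $\eta=Cd_n^p$. It follows also that $\omega_{F_n}(\eta)\le3\omega_F(\eta)$. Apply Theorem 4.1 in both directions, and use $R_n\asymp S_n(F_n)$. Q.E.D.

## 5. Periodic deconvolution and Abel's kernel.

We return to the two examples of Nychka and Cox, now with $L_{r'}$ loss on $g$ itself and with a Sobolev class $W_r^m$. The exponents $r,r'\in(1,\infty)$ are arbitrary and unrelated.

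Let $K$ be a real periodic convolution with bounded Fourier multipliers $w_j$, and let $\mathcal X$ be the periodic space $W_r^m$ with $m\ge2$. Then $K$ maps $\mathcal X$ boundedly into $W_2^1$. Corollary 1.2 applies with $F$ uniform whenever $d_n=O(n^{-1/2})$, and in particular to the regular grid. Thus the minimax risk from the discrete data has the same order as in the white noise model, and an estimator (1.3) attains it.

No lower bound on $|w_j|$ is needed. The multipliers may vanish, or may oscillate as in the boxcar problem of Johnstone and Raimondo (2004).

For stereology, let

$$(Ag)(u)=\int_u^1(v-u)^{-1/2}g(v)\,dv.$$

In the Poisson model of spheres used by Nychka and Cox, the section areas in a slice of area $a$ form a Poisson process with intensity $a(Ag)(u)\,du$. Here $g$ is proportional to the density of equatorial areas.

Let $g=g_0+h$, where $g_0$ is known and bounded, with $g_0\ge\gamma>0$. Let $h$ range over a ball in $W_r^m[0,1]$, $m\ge1$, small enough that $\sup|h|\le\gamma/2$. Put

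$$Kh=\frac{Ah}{Ag_0},\qquad dF=\frac{Ag_0\,du}{\int Ag_0},\qquad n=a\int Ag_0.$$

Positivity of $A$ gives $|Kh|\le\frac12$, so this is scheme (P), in which $n$ need not be an integer.

By Theorem 1.1, regularization of the unbinned section areas is minimax up to a constant. The risk has the same order as in the model

$$dZ(u)=(Ag)(u)\,du+a^{-1/2}(Ag_0)(u)^{1/2}\,dW(u),$$

where $W$ is Brownian motion. No boundary conditions are imposed, and the vanishing of the intensity at $u=1$ causes no difficulty.

## 6. Two counterexamples.

**Proof of Theorem 1.3.** Fix $J\ge2$ and integers $m_1,\dots,m_J$, to be chosen below. A *leaf* is a sequence $t=(t_1,\dots,t_J)$ with $t_j\in\{-1,1\}^{m_j}$. Its *node* at level $j$ is $v_j(t)=(t_1,\dots,t_{j-1})$, for $1\le j\le J$.

A signal $z$ has a block $z_v\in\mathbb R^{m_j}$ at each node $v$ of level $j$. We observe $y=z+\varepsilon$, with independent standard normal errors in all coordinates. Put

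$$\rho_v=\frac{\|z_v\|_2}{\sqrt{m_j}},\qquad|z|_a^2=\sum_v\rho_v^2,\qquad|z|_b=\max_t\Big|\sum_j\frac{t_j\cdot z_{v_j(t)}}{m_j}\Big|.$$

Note that $|z|_b\le\sqrt J\,|z|_a$. Let $z(t)$ have block $t_j$ at $v_j(t)$ for each $j$, and vanish elsewhere.

In case (a), $\mathcal X$ is $\ell_1$ over the leaves, the signal is $z=\sum\alpha_tz(t)$, and the loss is $|z|_a$. In case (b), $\mathcal X$ is the space of signals with norm $J^{-1/2}|z|_a$, and the loss is $|z|_b$. In both cases the signals from $B$ satisfy $|z|_a\le\sqrt J$.

To bound $S_n$ from below, define a random leaf recursively by letting $t_j$ be the vector of signs of $\varepsilon_{v_j(t)}$. Then $E[\varepsilon\mid t]=\sqrt{2/\pi}\,z(t)$. Hence every seminorm satisfies

$$EN(z(t))\le\sqrt{\pi/2}\,EN(\varepsilon).$$

The signal $z(t)$ comes from a unit vector of $\mathcal X$. Its loss is $\sqrt J$ in (a) and $J$ in (b). Averaging (1.4) shows that $S_n(F_n)$ is at least $\sqrt{2/\pi}$ times this loss.

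To bound $R_n$ from above, use the statistics $q_v=\|y_v\|_2^2/m_j-1$. They have mean $\rho_v^2$ and variance at most $(2+4J)/m_j$. The number of nodes of level $j$ depends only on $m_1,\dots,m_{j-1}$. By Chebyshev's inequality we can therefore choose the $m_j\ge4J^4$ successively so that, for every signal from $B$, the event

$$|q_v-\rho_v^2|\le\frac1{4J^2}\quad\text{for all }v \tag{6.1}$$

has probability at least $1-1/J$.

Let $\mathcal T$ consist of the nodes with $q_v\ge1/(2J^2)$ and their ancestors. Let $\Pi_v$ be the orthogonal projection onto the span of those $t_j$ for which $(v,t_j)\in\mathcal T$. Estimate $z_v$ by $\Pi_vy_v$.

On (6.1), every node outside $\mathcal T$ has $\rho_v\le1/J$. Also, $\mathcal T$ is contained in the nonrandom set of nodes with $\rho_v^2\ge1/(4J^2)$ and their ancestors. That set has at most $4J^4$ members. Comparing with the projections that it defines, we see that the noise term $(\Pi_v\varepsilon_v)$ has expected loss on (6.1) at most 1 in (a) and at most $\sqrt J$ in (b).

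It remains to bound the term $(z_v-\Pi_vz_v)$ on (6.1).

In (b), the nodes of a leaf that belong to $\mathcal T$ form an initial segment. Each of them contributes zero except the last, which contributes at most $\sqrt J$. The later nodes contribute at most 1 in total.

In (a), we have $\sum_v\rho_v\le J$, so the nodes outside $\mathcal T$ contribute at most 1 to the squared loss. For $v\in\mathcal T$, the quantity $\|z_v-\Pi_vz_v\|_2/\sqrt{m_j}$ is at most the sum of $|\alpha_t|$ over the leaves whose last node in $\mathcal T$ is $v$. These sums total at most 1. The squared loss is therefore at most 2.

Finally, replace the estimate by a signal from $B$ that is nearest to it in the loss. This at most doubles the error. It also bounds the error off (6.1) by $2\sqrt J$ in (a) and by $2J$ in (b). We conclude that $R_n\le7$ in (a) and $R_n\le8\sqrt J$ in (b). In both cases

$$S_n(F_n)/R_n\ge\sqrt J/11.$$

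Q.E.D.
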